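# Sharp Sample Growth Conditions for Trust Region Algorithms on Nonsmooth Sample Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust region algorithms that minimize a continuously differentiable expected value over a compact convex set, use consistent gradient estimates, and test step $n$ on the first $N_n$ terms of one i.i.d. sequence. For Lipschitz sample functions with an integrable constant, the iterates almost surely have a stationary accumulation point if $N_n/n\to\infty$. If the sample functions are also almost surely directionally differentiable at each point, then $\liminf N_n/n>0$ is enough. Among deterministic nondecreasing schedules comparable to an unbounded concave or convex function, each condition is necessary for its guarantee. The counterexamples have linear objectives and exact gradients, in dimensions one and two respectively. When $\lambda$ observations are added per iteration and the noise is $1$-Lipschitz, the worst stationarity error that can persist forever in dimension one has exact order $\lambda^{-1/2}$.

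## 1 Introduction

This paper concerns the amount of sampling that a trust region algorithm needs in order to find a stationary point of

$$
\min_{x\in\mathcal X}\; f(x):=\mathbb E[F(x,\zeta)] \tag{P}
$$

where $\mathcal X\subset\mathbb R^l$ is nonempty, compact and convex, and $f$ is continuously differentiable. The sample functions $F(\cdot,\zeta)$ are Lipschitz with an integrable constant, but need not be smooth. One i.i.d. sequence $\zeta_1,\zeta_2,\ldots$ is drawn, and iteration $n$ accepts or rejects its trial step by comparing two values of

$$
f_n(x):=\frac1{N_n}\sum_{i=1}^{N_n}F(x,\zeta_i) \tag{1}
$$

Our starting point is the manuscript [S]. Its Theorem 8.11 and Corollary 8.12 give a stationary accumulation point when the gradient estimates are consistent and $f_n\to f$ in the Lipschitz norm. Its Corollary 3.3 asserts this mode of convergence whenever $N_n\to\infty$ and $F(\cdot,\zeta)$ is almost surely differentiable at each fixed point. Together, these statements would let the sample grow arbitrarily slowly.

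The proof of that corollary, however, identifies differentiability with having a singleton Clarke gradient [S, P 3.3 and P 3.4]. The latter property is stronger, and it does yield a uniform law of large numbers for generalized gradients (Shapiro and Xu, 2007). We determine what happens without it. Suppose that the gradient estimates are consistent.

1. With no differentiability assumption on the sample functions, the convergence conclusion holds if $N_n/n\to\infty$. It fails, for an example on $[0,1]$, under every regular schedule with $N_n=O(n)$.
2. With almost sure directional differentiability at each point, it holds if $\liminf N_n/n>0$. It fails, for an example on $[0,1]^2$ whose sample functions are differentiable *everywhere*, under every regular schedule with $N_n=o(n)$.
3. If $F(\cdot,\zeta)-f$ is $1$-Lipschitz and $N_n=\lambda(n+1)$, then the lower limit of the stationarity measure is $O(\sqrt{l/\lambda})$. In dimension one, the measure can equal $c/\sqrt\lambda$ at every iteration, with probability bounded below independently of $\lambda$.

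A schedule is called regular if it is deterministic, nondecreasing, and comparable to an unbounded concave or convex function. In the first two statements, the example depends on the schedule, and its failure probability can be made arbitrarily close to one. All the examples use exact gradients, solve the trust region subproblem exactly, and double or halve the radius. The planar example uses the $1$-norm and breaks ties by alternating between the coordinates. The error in the third statement has the order of the standard error of only $\lambda$ observations, although the algorithm uses an unbounded number of them.

The closest earlier work is that of Tian and Royset (2025, 2026). They show that the law of large numbers can fail in the Lipschitz norm, and that suitably selected local minimizers of the sample averages can converge to a nonstationary point. They also recover the law under separability or definability conditions. Those results do not say whether a given algorithm reaches the exceptional points, or how this depends on $N_n$. Dzahini, Shashaani and Cartis (2026) analyze trust region algorithms that reuse observations within an iteration, whereas in (1) they are reused across all iterations. Sun and Nocedal (2022) exhibit collapse of the radius under noise that does not vanish. Here $f_n\to f$ uniformly.

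The mechanism in our examples is overfitting. The accept and reject decisions record information about the sample in the position of the iterate, and the sample functions use this information to cause further rejections. We borrow from the boosting attack of Blum and Hardt (2015), and from the idea of Hardt (2017) of shifting queries so that a threshold test stays informative. Storing information about a sample in an iterate also appears, in high dimension, in Amir, Koren and Livni (2021). In our setting the shift must have mean zero, must itself be learned from earlier decisions, and must be maintained forever on a growing sample.

Section 2 collects notation and standard inequalities. Section 3 treats sample averages of difference quotients, and Section 4 proves the positive results. Section 5 shows how to learn about the sample from threshold tests. Section 6 builds the examples.

## 2 Notation and Some Probabilistic Background

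Let $e_1,\ldots,e_l$ be the standard basis of $\mathbb R^l$. The set of stationary points of (P) is

$$
\mathcal S:=\{x\in\mathcal X:\nabla f(x)^T(y-x)\ge0\ \text{ for all }y\in\mathcal X\}
$$

It is nonempty and compact. For a function $q$ of one observation, write $\mathbb E_N[q]:=N^{-1}\sum_{i\le N}q(\zeta_i)$. The total variation of a finite sequence is the sum of the absolute differences of its consecutive terms.

We use the following facts. The first two are the maximal Azuma–Hoeffding inequality and the bounded differences inequality (see McDiarmid, 1998).

**P 2.1.** If $\chi_1,\ldots,\chi_N$ are martingale differences with $|\chi_i|\le c$, then
$$\mathbb P\Big(\max_{k\le N}|\chi_1+\cdots+\chi_k|\ge u\Big)\le2e^{-u^2/(2Nc^2)}$$

**P 2.2.** If a function $W$ of $N$ independent variables changes by at most $2c$ when one variable is changed, then $\mathbb P(|W-\mathbb EW|\ge u)\le2e^{-u^2/(2Nc^2)}$.

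**P 2.3.** If $\chi_1,\chi_2,\ldots$ are independent fair signs and $T<\infty$, then
$$
\liminf_{\lambda\to\infty}\mathbb P\Big(\big|\lambda^{-1/2}(\chi_1+\cdots+\chi_N)-N/\lambda\big|\le\tfrac12\ \text{ for all }N\le T\lambda\Big)>0
$$
This follows from Donsker's theorem, because Wiener measure charges every uniform neighborhood of the path $t\mapsto t$ on $[0,T]$.

**Definition 2.1.** A deterministic nondecreasing sequence $\{N_n\}_{n\ge0}$ of positive integers is a *regular schedule* if
$$c_1\varphi(n)\le N_n\le c_2\varphi(n)\quad\text{for all }n$$
for constants $c_1,c_2>0$ and a positive, nondecreasing, unbounded function $\varphi$ on $[0,\infty)$ that is concave or convex.

For a regular schedule, $N_n/n$ tends to $\infty$, stays between two positive constants, or tends to $0$. In the last two cases $\varphi$ can be taken concave.

## 3 Sample Averages of Difference Quotients

Let $\mathcal E\supset\mathcal X$ be open, and put $G:=F-f$. The first assumption below is in force throughout Sections 3 and 4. The second is used only where stated.

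**A 3.1.** For each $x\in\mathcal E$, $F(x,\cdot)$ is measurable and integrable, and $f$ is continuously differentiable on $\mathcal E$. There is an integrable function $K$ such that $|G(x,\zeta)-G(y,\zeta)|\le K(\zeta)\|x-y\|_2$ for all $x,y\in\mathcal E$ and all $\zeta$.

**A 3.2.** For each $x\in\mathcal X$, the function $F(\cdot,\zeta)$ is directionally differentiable at $x$ for almost every $\zeta$.

Under A 3.1, the classical uniform law of large numbers gives $\sup_{x\in\mathcal X}|\mathbb E_N[G(x,\cdot)]|\to0$ almost surely.

Fix a compact set $\mathcal D\subset\mathcal E$ and a number $\bar t\ge1$. For $s\ge0$, let $\mathcal Q(s)$ consist of the functions

$$
q_{x,y,t}:=\frac{G(y,\cdot)-G(x,\cdot)}{t},\qquad x,y\in\mathcal D,\quad\max\{\|x-y\|_2,e^{-s}\}\le t\le\bar t
$$

Each has mean zero and is bounded in absolute value by $K$.

**Lemma 3.1.** For $\varepsilon>0$ and $s\ge0$, there is a set $\mathcal Q(s,\varepsilon)\subset\mathcal Q(s)$ with at most $C_\varepsilon e^{3ls}$ elements such that every $q\in\mathcal Q(s)$ satisfies $|q-q'|\le\varepsilon K$ for some $q'\in\mathcal Q(s,\varepsilon)$. The constant $C_\varepsilon$ does not depend on $s$.

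*Proof.* For two admissible triples,
$$|q_{x,y,t}-q_{x',y',t'}|\le Ke^{s}\big(\|x-x'\|_2+\|y-y'\|_2+|t-t'|\big)$$
The triples lie in a fixed bounded subset of $\mathbb R^{2l+1}$. Take a net of admissible triples with mesh $\varepsilon e^{-s}/3$. $\square$

The first part of the next lemma is a standard counting argument, related to the description length bounds of Dwork et al. (2015). The second part handles the borderline case of linear growth.

**Lemma 3.2.** With probability one, the following statements hold for all sequences $N_i\to\infty$ and $q_i\in\mathcal Q(s_i)$ with $\theta:=\limsup s_i/N_i<\infty$.

1. For every $L>0$,
$$\limsup_{i\to\infty}|\mathbb E_{N_i}[q_i]|\le2\,\mathbb E[K1_{\{K>L\}}]+3L\sqrt{l\theta} \tag{2}$$
In particular, $\mathbb E_{N_i}[q_i]\to0$ if $\theta=0$.
2. If $\{q_i\}$ converges in $L^1$, then $\mathbb E_{N_i}[q_i]\to0$.

*Proof.* The auxiliary parameters below range over countable sets, so a single null set serves for all sequences.

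1. Fix positive rationals $L,\theta',\varepsilon$. For $q'\in\mathcal Q(\theta'N,\varepsilon)$, P 2.2 shows that $\mathbb E_N[q'1_{\{K\le L\}}]$ differs from its mean by more than $3L\sqrt{l\theta'}$ with probability at most $2e^{-9l\theta'N/2}$. By Lemma 3.1, these probabilities are summable over $q'$ and $N$, so almost surely only finitely many such deviations occur. The mean has absolute value at most $\mathbb E[K1_{\{K>L\}}]$. Applying the strong law to $K$ and $K1_{\{K>L\}}$, we obtain, whenever $\theta'>\theta$,
$$\limsup_i|\mathbb E_{N_i}[q_i]|\le\varepsilon\,\mathbb EK+2\,\mathbb E[K1_{\{K>L\}}]+3L\sqrt{l\theta'}$$
Let $\varepsilon\downarrow0$ and $\theta'\downarrow\theta$, and approximate a real $L$ from above.

2. The countable set $\mathcal H:=\bigcup_{k\ge1}\mathcal Q(k,1/k)$ is $L^1$-dense in $\bigcup_s\mathcal Q(s)$. Almost surely, $\mathbb E_N[h]\to0$ for all $h\in\mathcal H$. Fix positive rationals $\varepsilon,\theta'$ and an integer $L\ge1$ with $\mathbb E[K1_{\{K>L\}}]\le\varepsilon$. Put
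$$\tau:=(3l\theta'+2)/\varepsilon,\qquad\delta:=e^{-2L\tau}$$
and choose a positive rational $\varepsilon'$ with $\varepsilon'\mathbb EK<\min\{\varepsilon,\delta/2\}$.

   Suppose that $h\in\mathcal H$, $q'\in\mathcal Q(\theta'N,\varepsilon')$ and $\mathbb E|q'-h|\le\delta$. The function $u:=|q'-h|1_{\{K\le L\}}$ takes values in $[0,2L]$. Convexity gives $e^{\tau u}\le1+u/\delta$, so $\mathbb Ee^{\tau u}\le2$. By Markov's inequality,
   $$\mathbb P(\mathbb E_N[u]>\varepsilon)\le e^{N-\tau\varepsilon N}=e^{-(3l\theta'+1)N}$$
   Hence, almost surely, for each $h$ and all large $N$, we have $\mathbb E_N[u]\le\varepsilon$ for all such $q'$.

   Now let $\{q_i\}$ converge in $L^1$, and let $\theta'>\theta$. Choose $h\in\mathcal H$ with $\mathbb E|q_i-h|<\delta/2$ for large $i$. For such $i$, approximate $q_i$ by $q_i'\in\mathcal Q(\theta'N_i,\varepsilon')$. Then $\mathbb E|q_i'-h|\le\delta$, and eventually
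   $$|\mathbb E_{N_i}[q_i]|\le|\mathbb E_{N_i}[h]|+\varepsilon'\mathbb E_{N_i}[K]+\varepsilon+2\,\mathbb E_{N_i}[K1_{\{K>L\}}]$$
   The upper limit is at most $4\varepsilon$, and $\varepsilon$ is arbitrary. $\square$

## 4 Trust Region Algorithms with Reused Observations

We recall Algorithm 8.2 of [S]. Let $\|\cdot\|$ be a norm, and let $C\ge1$ satisfy $\|d\|_2\le C\|d\|$ for all $d$. Let $\Gamma:\mathcal X\times\mathbb R^l\to[0,\infty)$ be lower semicontinuous, with $\Gamma(x,g)=0$ exactly when $g^T(y-x)\ge0$ for all $y\in\mathcal X$.

**Algorithm 4.1.** Choose $0<\eta_1\le\eta_2<1$, $0<\sigma_1\le\sigma_2<1<\sigma_3$, $\mu_1\in(0,1]$, $\kappa\ge1$, $0<\Delta_0<\Delta_{\max}$ and $x_0\in\mathcal X$. For $n=0,1,\ldots$, do the following.

**Step 1:** Choose $N_n$, a gradient estimate $g_n$, and a twice continuously differentiable model $m_n$ with $m_n(x_n)=f_n(x_n)$, $\nabla m_n(x_n)=g_n$ and $\|\nabla^2m_n\|_2\le\kappa$ on $\mathcal X$. Put $\Gamma_n:=\Gamma(x_n,g_n)$. If $\Gamma_n=0$, keep the point and the radius, and begin the next iteration.

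**Step 2:** Find $d_n$ with $x_n+d_n\in\mathcal X$, $\|d_n\|\le\Delta_n$ and
$$\pi_n:=m_n(x_n)-m_n(x_n+d_n)\ge\mu_1\Gamma_n\min\{1,\Delta_n,\Gamma_n/\kappa\} \tag{3}$$

**Step 3:** Put $\rho_n:=[f_n(x_n)-f_n(x_n+d_n)]/\pi_n$. If $\rho_n\ge\eta_1$, accept the step and set $x_{n+1}=x_n+d_n$. Otherwise reject it and set $x_{n+1}=x_n$.

**Step 4:** Choose
$$
\Delta_{n+1}\in\begin{cases}[\Delta_n,\min\{\sigma_3\Delta_n,\Delta_{\max}\}]&\text{if }\rho_n\ge\eta_2\\ [\sigma_2\Delta_n,\Delta_n]&\text{if }\eta_1\le\rho_n<\eta_2\\ [\sigma_1\Delta_n,\sigma_2\Delta_n]&\text{if }\rho_n<\eta_1\end{cases}
$$

In this section, all choices, including $N_n$, may depend on the observations. We require only the following.

**A 4.1.** $N_n\to\infty$ and $g_n-\nabla f(x_n)\to0$.

**Remark.** When $N_n\to\infty$, consistent gradient estimates can be computed from function values under A 3.1 alone. Forward differences of $f_n$ with increment $1/N_n$ are an example. To see this, apply Lemma 3.2 with $\theta=0$ on a compact neighborhood of $\mathcal X$.

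The conclusion of interest, as in [S], is

$$
\liminf_{n\to\infty}\Gamma_n=0,\qquad\{x_n\}\text{ has an accumulation point in }\mathcal S,\qquad\limsup_{n\to\infty}f(x_n)\le\max_{x\in\mathcal S}f(x) \tag{C}
$$

The next two lemmas adapt the arguments of [S, Sections 6 and 8] so that they need only uniform convergence.

**Lemma 4.1.** Suppose that A 4.1 holds and $f_n\to f$ uniformly on $\mathcal X$.

1. For each $\gamma>0$ there is $c>0$ such that, for all large $n$, an accepted step with $\Gamma_n\ge\gamma$ satisfies $f(x_n)-f(x_{n+1})\ge c\Delta_n$.
2. The first assertion in (C) implies the other two.

*Proof.* Let $\omega$ be the modulus of continuity of $\nabla f$ on $\mathcal X$. Taylor's theorem gives
$$
|f(x_n)-f(x_n+d_n)-\pi_n|\le C\Delta_n\big(\|g_n-\nabla f(x_n)\|_2+\omega(C\Delta_n)+\kappa C\Delta_n\big) \tag{4}
$$
Choose $0<\bar\Delta\le\min\{1,\gamma/\kappa\}$ so that the right side is at most $\mu_1\gamma\Delta_n/2$ when $n$ is large and $\Delta_n\le\bar\Delta$. For these radii, (3) shows that $f$ decreases by at least $\mu_1\gamma\Delta_n/2$. If $\Delta_n>\bar\Delta$, then $f_n$ decreases by at least $\eta_1\mu_1\gamma\bar\Delta$, and for large $n$, $f$ decreases by at least half as much. Since $\Delta_n\le\Delta_{\max}$, part 1 follows.

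If $\Gamma_n\to0$ along a subsequence, then every accumulation point of that subsequence lies in $\mathcal S$, by A 4.1 and lower semicontinuity. This gives the second assertion in (C).

Let $\mu:=\max_{\mathcal S}f$ and $\varepsilon>0$. By the same argument, $\Gamma_n$ is bounded away from zero over the large $n$ with $f(x_n)\ge\mu+\varepsilon$. For these $n$, part 1 gives $f(x_{n+1})\le f(x_n)$. Also, $f_n(x_{n+1})\le f_n(x_n)$ always holds, so $f(x_{n+1})\le f(x_n)+\varepsilon$ for all large $n$. Thus, once $f(x_n)\le\mu+2\varepsilon$ at a sufficiently large index, this remains true. Such an index exists because there is an accumulation point in $\mathcal S$. $\square$

Let $\mathcal R:=\{n:\Delta_{n+1}<\Delta_n\}$. Take $\mathcal D=\mathcal X$ and $\bar t=\max\{1,C\Delta_{\max}\}$ in Section 3. For $n\in\mathcal R$, put $q_n:=q_{x_n,\,x_n+d_n,\,C\Delta_n}$.

**Lemma 4.2.** Under the assumptions of Lemma 4.1, suppose that $\Gamma_n\ge\gamma>0$ for all large $n$. Then $\sum_n\Delta_n<\infty$, the sequence $\{x_n\}$ converges, $\mathcal R$ is infinite, and
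$$\liminf_{n\to\infty,\ n\in\mathcal R}\mathbb E_{N_n}[q_n]\ge\frac{(1-\eta_2)\mu_1\gamma}{C} \tag{5}$$

*Proof.* Since $f$ is bounded on $\mathcal X$, Lemma 4.1 shows that the radii of the accepted steps are summable. For large $n$,
$$\Delta_{n+1}\le\sigma_2\Delta_n+\sigma_3\Delta_n1_{\{\text{step }n\text{ is accepted}\}}$$
Summing gives $\sum_n\Delta_n<\infty$, and the next two assertions follow.

If $n\in\mathcal R$, then $\rho_n<\eta_2$. Hence (4) gives
$$
C\Delta_n\mathbb E_{N_n}[q_n]=[f(x_n)-f(x_n+d_n)]-\rho_n\pi_n\ge(1-\eta_2)\pi_n-o(\Delta_n)
$$
Finally, $\pi_n\ge\mu_1\gamma\Delta_n$ for large $n$. $\square$

**Theorem 4.3.** Suppose that A 3.1 holds. With probability one, the following statements hold for every run of Algorithm 4.1 that satisfies A 4.1 and has $\lambda:=\liminf N_n/n>0$.

(a) If $\lambda=\infty$, then (C) holds.

(b) If A 3.2 holds, then (C) holds.

(c) If $K$ is constant, then
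$$\liminf_{n\to\infty}\Gamma_n\le\frac{3CK}{(1-\eta_2)\mu_1}\sqrt{\frac{l\log(1/\sigma_1)}{\lambda}}$$

*Proof.* Fix observations for which the uniform law and Lemma 3.2 hold. Suppose that $\Gamma_n\ge\gamma>0$ for all large $n$.

Since $\Delta_n\ge\sigma_1^n\Delta_0$, we have $q_n\in\mathcal Q(s_n)$ with $s_n:=n\log(1/\sigma_1)+|\log\Delta_0|$. Thus Lemma 3.2 applies along $\mathcal R$ with $\theta\le\log(1/\sigma_1)/\lambda$. If $\lambda=\infty$, it contradicts (5), and (a) follows from Lemma 4.1. If $K$ is constant, then (5) and (2), with $L\downarrow K$, give (c).

For (b), we find radius reductions that occur within a bounded number of radii of $x^*:=\lim x_n$. First, there is $c>0$ such that
$$\Delta_n\le2^{-cn}\quad\text{for all large }n\in\mathcal R \tag{6}$$
Otherwise $\log(1/\Delta_n)=o(N_n)$ along a subsequence of $\mathcal R$, and Lemma 3.2 with $\theta=0$ contradicts (5).

For large $j$, let $t_j$ be the last index $n$ with $\Delta_n>2^{-j}$. The sequence $\{t_j\}$ is nondecreasing, tends to infinity, and lies in $\mathcal R$. By (6), $t_j\le j/c$ for all $j$ beyond some $j_0$. Put
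$$
a_j:=2^j\sum_{n>t_j}\Delta_n\le\sum_{i\ge0}2^{-i}(t_{j+i+1}-t_{j+i})
$$
Telescoping in $j$ gives
$$\sum_{j_0<j<J}a_j\le\sum_{i\ge0}2^{-i}t_{J+i}\le\frac{2J+2}{c}$$
So $\{a_j\}$ has a bounded subsequence. For the corresponding indices $n=t_j$, we have $\|x_n-x^*\|_2\le C(1+a_j)\Delta_n$. Along a further subsequence,
$$\frac{x_n-x^*}{C\Delta_n}\to u\qquad\text{and}\qquad\frac{x_n+d_n-x^*}{C\Delta_n}\to v$$

The observations have been fixed, so A 3.2 applies at the point $x^*$. Together with the Lipschitz property, it shows that along this subsequence
$$q_n(\zeta)\to G'(x^*,\zeta;v)-G'(x^*,\zeta;u)\quad\text{for almost every }\zeta$$
where $G'$ denotes the directional derivative. Since $|q_n|\le K$, the convergence holds in $L^1$. Part 2 of Lemma 3.2 now contradicts (5). Hence $\liminf\Gamma_n=0$, and Lemma 4.1 gives (C). $\square$

## 5 Learning the Sample from Threshold Tests

From now on, $\zeta=(U,V)$ is uniform on $[0,1)^2$, and $\{N_n\}$ is deterministic and nondecreasing. Divide the iterations into *rounds* by deterministic indices $0=n_1<n_2<\cdots$. Round $j$ consists of the iterations $n_j\le n<n_{j+1}$. Put $\nu_j:=N_{n_j}$.

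**Definition 5.1.** A *strategy with bound $B<\infty$* assigns to each finite binary word $w$ two measurable functions $q_w,p_w$ of $\zeta$, both with mean zero and absolute value at most $B$. The observations determine its *answers* $b_1,b_2,\ldots$ recursively by
$$b_j:=1_{\{\mathbb E_{\nu_j}[q_w]>1\}},\qquad w=b_1\cdots b_{j-1}$$
The strategy *succeeds* if, for every $j$ and this word $w$,
$$\mathbb E_{N_n}[q_w]\ge0\quad\text{and}\quad\mathbb E_{N_n}[p_w]\ge2\qquad\text{for all }n\text{ in round }j \tag{7}$$

For large $j$, a question $q$ chosen without knowledge of the sample has answer $0$ with overwhelming probability. To obtain information, we use a function that is already overfitted to bring the question close to the threshold $1$. This requires tracking the sample sum of that function, which the next lemma accomplishes.

**Lemma 5.1.** Let $X_1,Y_1,\ldots,X_m,Y_m$ be a sequence in $[m/8,6\Lambda m]$ with total variation at most $6\Lambda m$. For $a>0$, define
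$$
T_1:=m/8,\qquad T_{i+1}:=\begin{cases}T_i+a&\text{if }X_i>T_i\\ \max\{T_i-a,T_1\}&\text{otherwise}\end{cases} \tag{8}
$$
Then $|Y_i-T_i|\le3a$ for all but at most $18\Lambda m/a$ indices $i\le m$.

*Proof.* Put $X_{m+1}:=Y_m$, $D_i:=|X_i-T_i|$ and $v_i:=|Y_i-X_i|+|X_{i+1}-Y_i|$. Since $X_i\ge T_1$, truncation at $T_1$ does not increase the distance to $X_i$. Thus $D_{i+1}\le|D_i-a|+v_i$, and so
$$\max\{D_{i+1},a\}\le\max\{D_i,a\}-a1_{\{D_i>2a\}}+v_i$$
Summing shows that $D_i>2a$ for at most $(D_1+\sum_iv_i)/a\le12\Lambda m/a$ indices. Also, $v_i>a$ for at most $6\Lambda m/a$ indices. At every other index, $|Y_i-T_i|\le3a$. $\square$

**Proposition 5.2.** Let $\lambda\ge1$ be an integer and let $\Lambda\ge1$. Suppose that $\lambda j\le N_n\le\Lambda\lambda j$ whenever $n$ is in round $j$.

(a) For each $\delta\in(0,1)$, some strategy succeeds with probability at least $1-\delta$.

(b) Some strategy with bound $C_\Lambda\sqrt\lambda$ succeeds with probability at least $c_\Lambda>0$, where both constants depend only on $\Lambda$.

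*Proof.* Write $S_N(h):=\lambda^{-1/2}\sum_{t\le N}h(\zeta_t)$, and set
$$\varepsilon:=\frac1{1600\Lambda},\qquad a:=\frac{18\Lambda}{\varepsilon},\qquad A:=60a$$
Let $m_0$ be a large integer, to be chosen. For $m=m_0,2m_0,4m_0,\ldots$, *epoch $m$* consists of the rounds $2m<j\le4m$.

*The strategy.* Epoch $m$ starts with a bounded mean zero function $\Phi_m$ and produces $\Phi_{2m}$. The initial function $\Phi_{m_0}$ depends only on $V$ and is specified at the end of the proof. In rounds $j\le2m_0$, take $q=0$ and $p=64\Lambda\sqrt\lambda\,\Phi_{m_0}$.

In epoch $m$, take $p=64\Lambda\sqrt\lambda\,\Phi_m$. For $i=1,\ldots,m$, let $\psi_i$ equal $1$ when $U$ is in the left half of $[(i-1)/m,i/m)$, equal $-1$ when $U$ is in the right half, and vanish otherwise. Starting from $T_1=m/8$, use the questions
$$
q=\frac{\nu_j}{\sqrt\lambda\,T_i}\,\Phi_m\quad\text{in round }j=2m+2i-1,\qquad
q=\frac{\nu_j}{\sqrt\lambda\,T_i}\,(\Phi_m+A\psi_i)\quad\text{in round }j=2m+2i
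$$
With the notation
$$X_i:=S_{\nu_{2m+2i-1}}(\Phi_m),\qquad Y_i:=S_{\nu_{2m+2i}}(\Phi_m),\qquad Z_i:=S_{\nu_{2m+2i}}(\psi_i)$$
the two answers tell whether $X_i>T_i$ and whether $Y_i+AZ_i>T_i$. Use the first answer to define $T_{i+1}$ by (8). Put $s_i=1$ if the second answer is $1$, and $s_i=-1$ otherwise. At the end of the epoch, set
$$\Phi_{2m}:=\sum_{i=1}^ms_i\psi_i$$

These rules define mean zero functions for every word of answers, and $|\Phi_{2m}|=1$. Since $T_i\ge m/8$ and $\nu_j\le4\Lambda\lambda m$, the strategy has bound
$$B=64\Lambda\sqrt\lambda\,\big(A+1+\sup|\Phi_{m_0}|\big) \tag{9}$$

Call epoch $m$ *good* if both of the following hold.

* (i) $m/8\le S_N(\Phi_m)\le6\Lambda m$ for every sample size $N$ used in the epoch.
* (ii) The sequence $S_{\nu_j}(\Phi_m)$, $2m<j\le4m$, has total variation at most $6\Lambda m$.

*Four likely events.* Condition on all the variables $V_t$. For epoch $m$, define
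$$
W:=\min_{I\subset\{1,\ldots,m\},\ |I|\le\varepsilon m}\Big(\sum_{i\notin I}|Z_i|-\sum_{i\in I}|Z_i|\Big),\qquad
\chi_t:=\lambda^{-1/2}\sum_{i:\ \nu_{2m+2i}<t}s_i\psi_i(\zeta_t)
$$
Consider the following events.

1. $W\ge m/2$ and $\sum_i|Z_i|\le3\Lambda m$.
2. $|S_N(\psi_i)|\le m/(8A)$ for all $i\le m$ and $N\le4\Lambda\lambda m$.
3. $|\sum_{t\le N}\chi_t|\le m/10$ for all $N\le8\Lambda\lambda m$.
4. Condition (ii) holds for epoch $2m$.

We apply P 2.1 or P 2.2 with $c=\lambda^{-1/2}$ and at most $8\Lambda\lambda m$ variables. Either one bounds the probability of a deviation $\tau m$ by $2e^{-\tau^2m/(16\Lambda)}$.

For event 1, note that the $Z_i$ do not depend on the answers. The variable $Z:=\sqrt\lambda Z_i$ has variance $\sigma^2=\nu_{2m+2i}/m\in[2\lambda,4\Lambda\lambda]$ and fourth moment at most $\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sigma/2$$
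Thus $\mathbb E|Z_i|\ge0.7$ and $\mathbb EZ_i^2\le4\Lambda$. By the Cauchy–Schwarz inequality,
$$\mathbb EW\ge0.7m-2\sqrt{\varepsilon m\cdot4\Lambda m}=0.6m,\qquad\mathbb E\sum_i|Z_i|\le2\Lambda m$$
Changing one observation changes $(Z_1,\ldots,Z_m)$ by at most $2/\sqrt\lambda$ in the $1$-norm. Hence P 2.2 applies to both quantities.

For event 2, use P 2.1 and a union bound over $i$. For event 3, $s_i$ is determined by the first $\nu_{2m+2i}$ observations, and the $\psi_i$ have disjoint supports. So the $\chi_t$ are martingale differences bounded by $\lambda^{-1/2}$, and P 2.1 applies.

For event 4, condition also on the first $\nu_{4m}$ observations. They determine $\Phi_{2m}$, whose values at later observations are independent fair signs. By the Cauchy–Schwarz inequality, the total variation has conditional mean at most $\sqrt{4m\cdot8\Lambda m}\le6\Lambda m$. Condition (ii) allows $12\Lambda m$, and P 2.2 applies.

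It follows that the four events hold together except with probability at most $(2m+8)e^{-c'm}$, where $c'>0$ depends only on $\Lambda$. Choose $m_0=m_0(\Lambda,\delta)$ so that these bounds sum to at most $\delta/2$ over all epochs.

*Induction over the epochs.* Suppose that epoch $m$ is good and its four events hold. By (i) and event 2, $S_N(\Phi_m+A\psi_i)\ge0$ throughout the epoch. Also,
$$\mathbb E_N[p]=64\Lambda\lambda\,S_N(\Phi_m)/N\ge2$$
Hence (7) holds in this epoch.

By Lemma 5.1, $|Y_i-T_i|\le3a$ outside a set $I$ of at most $\varepsilon m$ indices. If $i\notin I$ and $|Z_i|>3a/A=1/20$, then $s_i$ is the sign of $Z_i$. So $s_iZ_i\ge|Z_i|-1/10$ for every $i\notin I$, and event 1 gives
$$0.4m\le\sum_is_iZ_i\le3\Lambda m$$
For $N\ge\nu_{4m}$, we have the identity
$$S_N(\Phi_{2m})=\sum_is_iZ_i+\sum_{t\le N}\chi_t$$
By event 3, this lies in $[0.3m,4\Lambda m]$ throughout epoch $2m$, which gives (i) for that epoch. Event 4 gives (ii). Therefore epoch $2m$ is good.

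*The initial function.* Consider the event
$$|S_N(\Phi_{m_0})-N/\lambda|\le\tfrac12\quad\text{for all }N\le4\Lambda\lambda m_0 \tag{10}$$
which depends only on the $V_t$. On this event, $\mathbb E_N[\Phi_{m_0}]\ge1/(2\sqrt\lambda)$ for $\lambda\le N\le4\Lambda\lambda m_0$, so (7) holds in the first $2m_0$ rounds. Moreover, epoch $m_0$ is good: its sums lie in $[2m_0-\frac12,4\Lambda m_0+\frac12]$, and their total variation is at most $4\Lambda m_0+2m_0$. Thus the success probability is at least $1-\delta/2$ times the probability of (10).

For (a), put $\alpha:=\delta/(8\Lambda\lambda m_0)$ and
$$\Phi_{m_0}:=\lambda^{-1/2}\big(1-\alpha^{-1}1_{\{V<\alpha\}}\big)$$
With probability at least $1-\delta/2$, none of the observations in (10) has $V_t<\alpha$. Then $S_N(\Phi_{m_0})=N/\lambda$, and (10) holds.

For (b), fix $\delta=1/2$, and let $\Phi_{m_0}$ be a fair sign determined by $V$. By P 2.3, the probability of (10) is bounded below by a positive constant for all $\lambda\ge\lambda_0(\Lambda)$, and (9) is the required bound. For $\lambda<\lambda_0$, use the function from (a), whose supremum is then bounded in terms of $\Lambda$. $\square$

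**Corollary 5.3.** Let $\{N_n\}$ be a regular schedule with function $\varphi$, and suppose that the increments $\varphi(n_{j+1})-\varphi(n_j)$ are bounded. Then, for each $\delta\in(0,1)$, some strategy succeeds with probability at least $1-\delta$.

*Proof.* Let $L\ge2/c_1$ bound the increments. For $k\ge1$, group together the rounds $j$ with
$$(k-1)L\le\varphi(n_j)-\varphi(0)<kL$$
Each group is a finite nonempty set of consecutive rounds. The sample sizes in group $k$ satisfy
$$k\le\max\{1,2(k-1)\}\le N_n\le c_2(\varphi(0)+2L)k$$
Apply Proposition 5.2(a), with $\lambda=1$, treating each group as one round. Ask its question in the first round of the group, take $q=0$ in the other rounds, and use the same $p$ throughout the group. $\square$

## 6 Convergence to Nonstationary Points

We now make a fixed trust region algorithm carry out a strategy. Let $\mathcal X=[0,1]^l$ with $l\in\{1,2\}$, and let
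$$f(x)=-\gamma(x_1+\cdots+x_l),\qquad\gamma>0$$
The only stationary point is the corner $(1,\ldots,1)$.

**Algorithm 6.1.** Fix $\eta\in(0,1)$, and start at the origin. Use the linear model with $g_n=\nabla f(x_n)$. Let $d_n$ minimize it subject to $x_n+d_n\in\mathcal X$ and $\|d_n\|_1\le\Delta_n$. If $l=2$, choose $\Delta_ne_1$ for even $n$ and $\Delta_ne_2$ for odd $n$ whenever this vector is a minimizer. If $\rho_n\ge\eta$, accept the step and set $\Delta_{n+1}=\min\{2\Delta_n,1\}$. Otherwise reject it and halve the radius. At the stationary point, do nothing.

This is an instance of Algorithm 4.1 with $\eta_1=\eta_2=\eta$, $\kappa=1$, $\mu_1=l^{-1/2}$ and $\Gamma(x,g)=\|\Pi_{\mathcal X}(x-g)-x\|_2$, where $\Pi_{\mathcal X}$ is the Euclidean projection. Indeed, $d=\Pi_{\mathcal X}(x-g)-x$ satisfies $-g^Td\ge\|d\|_2^2$, and shortening $d$ to fit the trust region gives (3).

### 6.1 From Strategies to Sample Functions

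A *layout* consists of rounds, radii $\Delta_0=r_1>r_2>\cdots$ tending to zero, and the following data for each binary word $w$ of length $j-1$. There is a base point $x^w$, which is the origin for the empty word. There are also two *routes*, each a list of accept or reject decisions for the iterations of round $j$. Route $0$ begins with acceptance, and route $1$ begins with rejection. If the round starts at $x^w$ with radius $r_j$ and the decisions of route $b$ are imposed, it must end at $x^{wb}$ with radius $r_{j+1}$.

The trial points on the two routes are the *sites* of $w$, and they have *level* $j$. Their common first trial point is the *probe*. We require two properties.

**P 6.1.** Every trial step on the routes has the form $\Delta_ne_i$ with $\Delta_n\le4r_j$. The probe is tried only at the first iteration of the round. Each other site of $w$ is either *open*, meaning accepted whenever tried, or *closed*, meaning rejected whenever tried. Both $x^{w0}$ and $x^{w1}$ are open sites of $w$.

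**P 6.2.** A site of level $j$ has Euclidean distance at least $r_j/128$ from every other site of level at least $j$. Here sites of different words count as different sites. The origin has distance at least $r_1/128$ from all sites.

Fix a smooth function $\beta:\mathbb R^l\to[0,1]$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. Given a strategy, assign to each site $z$ of $w$, of level $j$, the radius $\varrho_z:=r_j/256$ and the height
$$
h_z:=\begin{cases}r_jq_w&\text{if }z\text{ is the probe}\\0&\text{if }z\text{ is open}\\ r_j(q_w+4p_w)&\text{if }z\text{ is closed}\end{cases}
$$
For $x\in\mathbb R^l$, define
$$
H(x,\zeta):=\sum_zh_z(\zeta)\,\beta\Big(\frac{x-z}{\varrho_z}\Big),\qquad F(x,\zeta):=f(x)+\gamma(1-\eta)H(x,\zeta) \tag{11}
$$
The sum runs over the sites of all words. Thus $F$ is fixed before any observation is drawn.

**Lemma 6.1.** Consider a layout with P 6.1 and P 6.2, and a strategy with bound $B$. Then $\mathbb E[F(x,\zeta)]=f(x)$, and A 3.1 holds with the constant $K=1280\,\gamma B\sup\|\nabla\beta\|_2$. If the strategy succeeds, then Algorithm 6.1 follows route $b_j$ in round $j$, for every $j$.

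*Proof.* By P 6.2, the terms in (11) have disjoint supports, $H(z,\cdot)=h_z$, and $H$ vanishes at the origin. Each term has mean zero, and its gradient has norm at most $5\cdot256\,B\sup\|\nabla\beta\|_2$. The finite partial sums have the same Lipschitz bound, and so does their limit.

For a step $d_n=\Delta_ne_i$, the condition $\rho_n\ge\eta$ is equivalent to
$$\mathbb E_{N_n}[H(x_n+d_n,\cdot)-H(x_n,\cdot)]\le\Delta_n \tag{12}$$
Suppose that round $j$ starts at $x^w$ with radius $r_j$, where $w=b_1\cdots b_{j-1}$. Since $H(x^w,\cdot)=0$, the probe is accepted exactly when $b_j=0$.

At each later iteration on the route, the current height is $0$ or $r_jq_w$. By (7), the left side of (12) is at most $0$ if the trial site is open. It is at least $8r_j>\Delta_n$ if the trial site is closed. So the algorithm makes the decisions of route $b_j$, and induction on $j$ completes the proof. $\square$

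**Remark.** During round $j$ of such a run, $H(\cdot,\zeta)$ is constant within distance $r_j/512$ of $x_n$. Therefore $\nabla f_n(x_n)=\nabla f(x_n)$. Finite differences and the full rank linear regression estimates of [S, Section 4] also return $\nabla f(x_n)$ if all their design points are that close to $x_n$. The same runs thus occur with these derivative-free estimates.

### 6.2 Lipschitz Sample Functions

**Theorem 6.2.** Consider Algorithm 6.1 on $[0,1]$ with $\Delta_0=1/16$.

(a) Let $\{N_n\}$ be a regular schedule with $N_n=O(n)$, and let $\delta\in(0,1)$. There is a function $F$ that satisfies A 3.1 with constant $K$ and $f(x)=-x$, such that, with probability at least $1-\delta$, the iterates converge to a point of $[0,1/3]$.

(b) There are absolute constants $c,c_0>0$ with the following property. For every integer $\lambda\ge1$ and $N_n=\lambda(n+1)$, there is a function $F$ that satisfies A 3.1 with $K=1$ and $f(x)=-cx/\sqrt\lambda$, such that
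$$\mathbb P\big(\Gamma_n=c/\sqrt\lambda\ \text{ for all }n\big)\ge c_0$$

*Proof.* Use rounds of ten iterations and $r_j=16^{-j}$. For a word $w$ of length $j-1$, measure positions from $x^w$ in the unit $u_j:=r_j/8$. The round starts at position $0$ with radius $8$. The routes have the following trial points, where $+$ denotes acceptance and $-$ denotes rejection:
$$
\begin{array}{lcccccccccc}
\text{route }0:&8^+&24^+&56^-&40^+&72^-&56^-&48^-&44^-&42^-&41^-\\
\text{route }1:&8^-&4^-&2^+&6^+&14^-&10^+&18^-&14^-&12^-&11^-
\end{array}
$$
They end at positions $40$ and $10$, each with radius $u_j/2=r_{j+1}$.

By induction on depth, the sites of $w$ and its descendants lie in $(0,72]$. Those of $w0$ and its descendants lie in $(40,44.5]$, and those of $w1$ and its descendants lie in $(10,14.5]$. Since $72u_1<1$, all these steps are feasible. Property P 6.1 can now be read from the table.

To verify P 6.2, let $z$ be a site of $w$, and let $z'$ be another site of level at least $j$.

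* If $z'$ belongs to $w$, then the two positions are distinct integers.
* If $z'$ belongs to a child of $w$, then its position is a multiple of $1/16$. The only multiple of $16$ in the table is $48$. So the only possible integer positions of $z'$ are $43$ and $13$, and neither is a site of $w$.
* If $z'$ belongs to a later descendant, then its position is an integer plus a number in $\frac1{16}\big((10,14.5]\cup(40,44.5]\big)$. Its distance from the integers exceeds $1/16$.
* Otherwise, $z$ and $z'$ lie in the subtrees of different children of a word with sites of level $i<j$. Their actual distance is then at least $25u_i$.

In each case $|z-z'|\ge u_j/16=r_j/128$. All sites are at least $2u_1$ from the origin. Thus P 6.2 holds.

Along any sequence of routes, the iterates are nondecreasing and bounded by $40\sum_ju_j=1/3$.

For (a), take $\varphi$ concave. Its increments over ten iterations are bounded, so Corollary 5.3 applies. Use Lemma 6.1 with $\gamma=1$.

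For (b), Proposition 5.2(b) applies with $\Lambda=10$. Take $\gamma=c/\sqrt\lambda$, where $c\le1/2$ is small enough that the constant in Lemma 6.1 is at most $1$. When the strategy succeeds, $\Gamma_n=\min\{\gamma,1-x_n\}=\gamma$ for all $n$. $\square$

Part (b) shows that the order $\lambda^{-1/2}$ in Theorem 4.3(c) is optimal. We do not claim that the factor $\sqrt l$ is optimal.

### 6.3 Differentiable Sample Functions

The proof of Theorem 4.3(b) found radius reductions within a bounded number of radii of the limit. When $N_n=o(n)$, there is time to move many radii away from each rejected point before the next question is asked. The following construction uses this time to make the sample functions differentiable.

**Theorem 6.3.** Consider Algorithm 6.1 on $[0,1]^2$ with $\Delta_0=2^{-9}$. Let $\{N_n\}$ be a regular schedule with $N_n=o(n)$, and let $\delta\in(0,1)$. There is a function $F$ with the following properties.

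1. Assumption A 3.1 holds with constant $K$ and $f(x)=-x_1-x_2$.
2. For every $\zeta$, the function $F(\cdot,\zeta)$ is Fréchet differentiable at every point of $\mathbb R^2$.
3. With probability at least $1-\delta$, the iterates converge to a point of $[0,1/3]^2$.

*Proof.* Take $\varphi$ concave. For each fixed $L$, the increment $\varphi(n+L)-\varphi(n)$ is nonincreasing in $n$ and tends to zero.

Round $j$ will have $2M_j+6$ iterations. Put $M_1=100$. Set $M_{j+1}=M_j+1$ if
$$\varphi(n_{j+1}+2M_j+8)-\varphi(n_{j+1})\le1$$
and set $M_{j+1}=M_j$ otherwise. Then $M_j\to\infty$, and the increments $\varphi(n_{j+1})-\varphi(n_j)$ are bounded by the larger of $1$ and the first increment. Corollary 5.3 provides a strategy, with some bound $B$, that succeeds with probability at least $1-\delta$.

*The layout.* Put $r_j=4^{1-j}\Delta_0$. Each round begins at an even iteration. For a word $w$ of length $j-1$, write $M=M_j$ and measure positions from $x^w$ in the unit $r_j$. The first $2M$ trial points are
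$$
\begin{array}{lll}
\text{route }0:&(i,0)^+,\ (i,2)^-&\text{for }i=1,\ldots,M\\[2pt]
\text{route }1:&(1,\tfrac{i-1}2)^-,\ (0,\tfrac i2)^+&\text{for }i=1,\ldots,M
\end{array}
$$
Each pair restores the radius to $1$. The routes arrive at $y^0:=(M,0)$ and $y^1:=(0,M/2)$. Route $b$ then ends with the six trial points obtained by adding $y^b$ to
$$(1,0)^-,\quad(0,\tfrac12)^-,\quad(\tfrac14,0)^-,\quad(0,\tfrac18)^-,\quad(\tfrac1{16},0)^+,\quad(\tfrac1{16},\tfrac18)^+$$
The final radius is $1/4$, as required. The two routes share only the probe $(1,0)$ and the closed site $(1,2)$.

The sites of $w$ lie in $[0,M+1]^2$. Since $\sum_{i\ge1}(M+i+1)4^{-i}=M/3+7/9$, the sites of $wb$ and its descendants lie in the square
$$Q^b:=y^b+[0,M/3+1]^2$$
In the original coordinates, all sites therefore lie in $[0,1/3]^2$. So every step is feasible, and P 6.1 holds. The squares $Q^0$ and $Q^1$ are at distance at least $M/2$.

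*Separation of the sites.* Let $z$ be a site of $w$. Let $z'$ have level at least $j$, and suppose that it belongs neither to $w$ nor to a child of $w$. We claim that, in the original coordinates,
$$\|z-z'\|_1\ge M_jr_j/10 \tag{13}$$

If $z'$ does not belong to a descendant of $w$, then the two sites lie in different squares of a common ancestor, of some level $i<j$. Their distance is at least $M_ir_i/2\ge M_jr_j/2$.

Otherwise, $z'$ belongs to a proper descendant of some $wb$. In the unit $r_j$, we have $z'\ge y^b$ coordinatewise. The coordinate sum of $z'$ exceeds that of $y^b$ by at least $M/8$, because a complete route of level $j+1$ precedes it. If $z$ is on route $b$, its coordinate sum exceeds that of $y^b$ by at most $2$. If $z$ is on the other route, one of its coordinates is at least $M/2-2$ below the corresponding coordinate of $y^b$. Since $M/8-2\ge M/10$, the claim follows.

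It remains to consider sites of $w$ and its children. In the unit $r_j$, they all lie in $\frac1{64}\mathbb Z^2$. So it is enough to show that no site of a child coincides with a site of $w$.

The first coordinate of a site of $wb$ is congruent to $1/16$, $1/8$ or $5/64$ modulo $1/4$. The first coordinate of a site of $w$ is a multiple of $1/4$, except at the last two sites of each route. The last two sites of route $1-b$ lie in the other square. The last two sites of route $b$ are coordinatewise at most $x^{wb}$, whereas every site of $wb$ is coordinatewise at least $x^{wb}$ and differs from it. Finally, all sites are at least $r_1/2$ from the origin. This proves P 6.2.

Define $F$ by (11) with $\gamma=1$. Lemma 6.1 gives properties 1 and 3, since the iterates are coordinatewise nondecreasing.

*Differentiability.* Each level has finitely many sites, and the radii tend to zero with the level. Hence, near a point that is not an accumulation point of the sites, the sum in (11) is finite and smooth.

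Let $x^*$ be an accumulation point of the sites. It is a limit of sites whose levels tend to infinity. By (13), every point $x$ in the ball of radius $\varrho_z$ about a site $z$ of level $j$ satisfies
$$\|x-x^*\|_2\ge\frac{M_jr_j}{10\sqrt2}-\frac{r_j}{256}\ge\frac{M_jr_j}{16}$$
Thus $H(x^*,\zeta)=0$, and for such $x$,
$$\frac{|H(x,\zeta)|}{\|x-x^*\|_2}\le\frac{80B}{M_j}$$
Outside the balls, $H$ vanishes. As $x\to x^*$ within their union, the level $j$ tends to infinity, and so does $M_j$. Therefore $H(\cdot,\zeta)$ is differentiable at $x^*$ with derivative zero. $\square$

**Remark.** This example satisfies Assumptions A 3.1–A 3.3 of [S], with differentiability understood in the Fréchet sense. When the strategy succeeds, (12) shows that the Lipschitz constant of $f_n-f$ exceeds $1-\eta$ at each of the infinitely many rejections. Thus Corollary 3.3 of [S] fails under that reading, and so does the convergence conclusion obtained by combining it with Theorem 8.11 of [S]. That theorem itself, which assumes convergence in the Lipschitz norm, is not contradicted. For this same $F$, Theorem 4.3(b) restores (C) as soon as the sample grows linearly.

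We can now state the two thresholds together.

**Corollary 6.4.** Let $\{N_n\}$ be a regular schedule, and consider all instances of Algorithm 4.1, in all dimensions, that use this schedule and satisfy A 4.1 almost surely.

(a) Conclusion (C) holds almost surely for all such instances on all problems satisfying A 3.1 if and only if $N_n/n\to\infty$.

(b) Conclusion (C) holds almost surely for all such instances on all problems satisfying A 3.1 and A 3.2 if and only if $\liminf N_n/n>0$. The same equivalence holds if every sample function is required to be differentiable everywhere.

*Proof.* Sufficiency is Theorem 4.3. A regular schedule that violates the condition in (a) satisfies $N_n=O(n)$, and one that violates the condition in (b) satisfies $N_n=o(n)$. Theorems 6.2(a) and 6.3 then give runs with exact gradients that converge to nonstationary points with positive probability. $\square$

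## References

[S] The source manuscript, on iterative search algorithms with approximate function values and derivatives. The copy used gives no title or authors.

I. Amir, T. Koren and R. Livni (2021). SGD generalizes better than GD (and regularization doesn't help). *Conference on Learning Theory*.

A. Blum and M. Hardt (2015). The Ladder: A reliable leaderboard for machine learning competitions. arXiv:1502.04585.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *Advances in Neural Information Processing Systems* 28.

K. J. Dzahini, S. Shashaani and C. Cartis (2026). Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I: common random numbers meet supermartingales. arXiv:2611.10296.

M. Hardt (2017). Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.

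C. McDiarmid (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 195–248.

A. Shapiro and H. Xu (2007). Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *J. Math. Anal. Appl.* 325, 1390–1399.

S. Sun and J. Nocedal (2022). A trust region method for the optimization of noisy functions. arXiv:2201.00973.

L. Tian and J. O. Royset (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

L. Tian and J. O. Royset (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.
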